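# The Price of Locality in Label Privacy Is at Most Quadratic: A Tight Universal Bound for Testing and Estimation

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how many more samples local label differential privacy (label-DP) can require than central label-DP, over all statistical testing problems. Suppose there are $K$ labels and $\varepsilon\le1$. Every testing problem that a central algorithm solves with $n\ge1/\varepsilon$ samples is solved by a non-interactive local protocol with $O(Kn^2/\varepsilon)$ samples. This bound is tight in all three parameters. It needs no assumption on the features, the model or the algorithm, and one fixed randomizer serves every problem. The same number of samples reproduces the mean squared error of any purely private central estimator, up to a factor arbitrarily close to one, on every distribution at once. We extend the conversion to arbitrary metric losses with a trade-off between accuracy and sample size, and to unbounded real labels at cubic cost. For search problems with many valid answers, we show that no bound of any size exists.

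## 1 Introduction

Differential privacy (DP) [8] limits what the output of an analysis reveals about one person's data. In many supervised datasets only the outcome is confidential, such as a diagnosis or a purchase, and the analyst already holds the covariates. *Label differential privacy* [4] protects the outcome alone.

The protection can be applied in two places. In the central model a trusted curator sees the labels and randomizes the result. In the local model each person randomizes their own label. When whole records are private, giving up the curator can cost exponentially many samples [13].

For label privacy this cost has been studied one task at a time. Zou, Dalirrooyfard, Liu and Upadhyay [21] call it the *price of locality* and examine it for binary classification and linear regression. Local rates are also known for nonparametric prediction [20] and convex optimization [5]. In these tasks the local protocol works with averages over individuals, in which the noise cancels.

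A general central algorithm need not use averages. It may decode a code or look for a pattern shared by many labels. Features may never repeat, so there is no way to clean one label by averaging several reports of it. This leaves a basic question:

*How large can the price of locality in label-DP be, over all statistical problems?*

To our knowledge, no polynomial bound valid for all testing problems was known, even for binary labels. We find the exact answer up to a constant factor. The results are stated in Section 1.2.

### 1.1 Notations and Problem Definition

**Notations.** Throughout, $\varepsilon\in(0,1]$, and asymptotic notation hides only absolute constants. We write $\mathbb H$ for a separable real Hilbert space and $\mathrm{Var}(V)=\mathbb E\|V-\mathbb EV\|^2$. The Laplace distribution with scale $b$ is $\mathrm{Lap}(b)$. Central algorithms use $n$ samples and local protocols use $m$. All maps are assumed measurable.

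#### 1.1.1 General Setup and Label Differential Privacy

Samples $(X_i,Y_i)$ are drawn i.i.d. from an unknown distribution $P$ on $\mathcal X\times\mathcal Y$. The feature space $\mathcal X$ is arbitrary. Unless stated otherwise, $|\mathcal Y|=K\ge2$.

**Definition 1 (Central Label-DP).** Two datasets are neighbors if they differ only in one label. An algorithm $M$ is $(\varepsilon,\delta)$-central label-DP if $\Pr[M(D)\in S]\le e^\varepsilon\Pr[M(D')\in S]+\delta$ for all neighbors $D,D'$ and all events $S$. We omit $\delta$ when it is zero.

**Definition 2 (Local Label-DP).** A randomizer $Q$ is $\varepsilon$-local if $\Pr[Q(x,y)\in S]\le e^\varepsilon\Pr[Q(x,y')\in S]$ for all $x,y,y',S$. In a *non-interactive* protocol the analyst receives $(X_i,Z_i)_{i\le m}$, where the reports $Z_i\sim Q(X_i,Y_i)$ are drawn independently.

In a *sequentially interactive* protocol, each user's randomizer may depend on shared randomness and on earlier features and reports. In a *fully interactive* protocol, all features are known in advance and users may speak repeatedly, provided that the whole transcript is $\varepsilon$-label-DP.

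For real labels we use the convention of [21]. Neighboring datasets have equal features and $\|\mathbf y-\mathbf y'\|_1\le1$, and the local condition applies when $|y-y'|\le1$.

A *problem* consists of an arbitrary family $\mathcal P$ of distributions and a target $\theta:\mathcal P\to\Theta$.

**Task I: Testing.** Here $\Theta$ is finite or countable. An algorithm *solves* the problem if it outputs $\theta(P)$ with probability at least $2/3$ for every $P\in\mathcal P$. A *yes/no* problem has $|\Theta|=2$.

**Task II: Estimation.** If $\Theta\subseteq\mathbb H$, the risk of an estimator $\hat\theta$ is $R_P(\hat\theta)=\mathbb E\|\hat\theta-\theta(P)\|^2$. If $(\Theta,\rho)$ is a separable metric space, $\hat\theta$ *has radius $r$* when $\Pr[\rho(\hat\theta,\theta(P))\le r]\ge2/3$ for every $P\in\mathcal P$.

### 1.2 Our Contribution

**Table 1:** Local sample size needed to match a central algorithm that uses $n$ samples.

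| Problems | Local protocol | Sample size | Ref |
|---|---|---|---|
| Parity, whole record private | Interactive | Exponential in $n$ | [13] |
| All testing and squared-error estimation | Non-interactive | $O(Kn^2/\varepsilon)$ | **Thm 4, Cor 5** |
| Some yes/no problem | Non-interactive | $\Omega(Kn^2/\varepsilon)$ | **Thm 3** |
| Some yes/no problem, $K=2$ | Fully interactive | $\Omega(n^2/\varepsilon)$ | **Thm 3** |
| Some yes/no problem | Sequentially interactive | $\Omega\big(\frac{Kn^2}{\varepsilon(1+\varepsilon\ln K)}\big)$ | **Thm 6** |
| Some search problem, $K=2$ | Fully interactive | Unbounded | **Prop 8** |
| All bounded targets, real labels | Non-interactive | $O(n^3/\varepsilon^2)$ | **Thm 9** |

#### 1.2.1 On the Optimal Price for Finitely Many Labels

For VC classification, the bounds compared in [21] differ by a factor of about $1/\varepsilon$ in sample size. Our first result shows that the factor can be as large as $Kn/\varepsilon$. It is proved in Appendix D.1.

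**Theorem 3 (Lower bound).** *There is an absolute constant $C_0$ such that the following holds for all $K\ge2$ and $n\ge C_0/\varepsilon$. Some yes/no problem is solved by an $\varepsilon$-central label-DP algorithm with $n$ samples, while every non-interactive $\varepsilon$-local protocol needs $\Omega(Kn^2/\varepsilon)$ samples.*

*This remains true if each user has a different randomizer, chosen using shared randomness and all the features. For $K=2$ it holds for fully interactive protocols.*

Our main result is that no problem is worse. It uses the *unary encoding* of RAPPOR [9]: write the label as an indicator vector in $\{0,1\}^K$, and flip each bit independently with probability $1/(1+e^{\varepsilon/2})$. The proof is in Appendix E.1.

**Theorem 4 (Universal conversion).** *Let $M$ be any $(\varepsilon,\delta)$-central label-DP algorithm that takes $n\ge1/\varepsilon$ samples and has values in $\mathbb H$. Let $\eta\in(0,1]$ and*
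$$m\ge m_0:=\frac{9Kn^2}{\eta\varepsilon}.$$
*There is an estimator $U$, computed from $m$ features and their unary-encoded labels, such that for every distribution $P$ and every $\theta\in\mathbb H$,*
$$\mathbb E_P\|U-\theta\|^2\le e^\eta\,\mathbb E_P\|M-\theta\|^2+\frac{2\eta\delta}{\varepsilon}B_\theta^2 .$$
*Here $B_\theta$ is the supremum of the distances from $\theta$ to the outputs of $M$. The last term is absent when $\delta=0$.*

**Corollary 5.** *Let $\delta\le\varepsilon$ and $n\ge1/\varepsilon$. Every testing problem solved by an $(\varepsilon,\delta)$-central label-DP algorithm with $n$ samples is solved by a non-interactive $\varepsilon$-local protocol with $O(Kn^2/\varepsilon)$ samples.*

Together with Theorem 3, this shows that the worst-case local sample size is $\Theta(Kn^2/\varepsilon)$ for all $K\ge2$, $\varepsilon\le1$ and $n\ge C_0/\varepsilon$. A superpolynomial price therefore requires a large private alphabet. Complicated public features cannot produce one.

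Sequential interaction improves the worst case by at most a logarithm of $K$ (Appendix D.2).

**Theorem 6.** *There is an absolute constant $C_0$ such that the following holds for all $K\ge2$ and $n\ge C_0(1/\varepsilon+\ln K)$. Some yes/no problem is solved by an $\varepsilon$-central label-DP algorithm with $n$ samples, while every sequentially interactive $\varepsilon$-local protocol needs $\Omega\big(Kn^2/(\varepsilon(1+\varepsilon\ln K))\big)$ samples.*

#### 1.2.2 On General Losses and Real-Valued Labels

Losses such as the supremum norm have no Hilbert structure. For these we approach the same price by allowing a larger radius (Appendix E.2).

**Theorem 7 (Arbitrary metrics).** *Let $\delta\le\varepsilon$. Suppose that an $(\varepsilon,\delta)$-central label-DP estimator has radius $r$ with $n\ge1/\varepsilon$ samples. For an integer $k\ge1$, put $T=\lceil(\ln(3K^n))^{1/k}\rceil$. Then some non-interactive $\varepsilon$-local protocol has radius $(2k+1)r$ with*
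$$O\Big(\frac{Kn^2}{\varepsilon}\cdot kT\ln(kT)\Big)\ \text{samples.}$$

The existence of a target $\theta(P)$ is essential. In a *search problem*, each $P$ has only a set of valid answers, and the algorithm must output one with probability at least $2/3$. The next statement is proved in Appendix D.3.

**Proposition 8.** *For every $m$ there is a search problem with binary labels that an $\varepsilon$-central label-DP algorithm solves with $O(1/\varepsilon^2)$ samples, and that no fully interactive $\varepsilon$-local protocol solves with $m$ samples.*

Finally, regression has infinitely many labels, yet its price is still polynomial. No condition on the range, tails or smoothness of the labels is needed (Appendix F).

**Theorem 9 (Real labels).** *Let $\mathcal Y=\mathbb R$, and let $M$ be $(\varepsilon,\delta)$-central label-DP on $n$ samples. Suppose that its outputs and all targets lie in a subset of $\mathbb H$ of diameter at most $1$. For every $\eta\in(0,1]$, there is a non-interactive $\varepsilon$-local estimator $U$ on $O(n^3/(\eta\varepsilon^2))$ samples with*
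$$R_P(U)\le e^2R_P(M)+7\delta/\varepsilon+\eta\qquad\text{for every }P\in\mathcal P.$$
*Likewise, a central test with error probability at most $1/100$ and $\delta\le\varepsilon/100$ yields a local protocol that solves the same problem with $O(n^3/\varepsilon^2)$ samples.*

### 1.3 Technical overview

**Debiasing an Entire Algorithm (Theorem 4).** By Proposition 8, a local protocol cannot in general sample from the output distribution of $M$. We reproduce its mean and dominate its variance instead.

Inverting the randomizer in each of the $n$ arguments of $M$ gives an unbiased estimator, but its variance can be exponential in $n$. Two observations repair this. First, privacy makes $M$ tolerate the replacement of each label by a uniform one with probability $\gamma\approx1/(\varepsilon n)$. Relative to such smoothed labels, inversion increases second moments by a factor of only $C\approx K/(\gamma\varepsilon^2)$ per argument.

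Second, inversion preserves the Hoeffding decomposition, so an interaction among $j$ samples grows by at most $C^j$. Averaging over all $n$-tuples from $m$ users shrinks the same interaction by $(n/m)^j$. At $m=Cn$ the two effects cancel at every order.

**Hiding a Bit in Rare Labels (Theorems 3 and 6).** We encode the answer as a coset of a code of length about $1/\varepsilon$. The codeword affects only about $1/\varepsilon$ of the $n$ labels, which is enough for a curator. A local analyst must gather information proportional to the code length, and each report supplies only $O(1/(Kn^2))$.

**Shrinking a List of Candidates (Theorem 7).** Running $M$ on all labelings of the public features gives $K^n$ candidates. Thresholded unbiased estimates let the analyst imitate a central rule for discarding candidates. Either the rule shrinks the list quickly and keeps a good candidate, or good candidates are so common that a small random sublist contains one.

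**Combining Coarse and Fine Reports (Theorem 9).** Privacy lets us round real labels to a grid of width $1/(\varepsilon n)$. Each user sends a Laplace-perturbed label and a unary encoding of the grid index modulo $4n$. These two reports can be inverted jointly, as if the alphabet had size $O(n)$.

## 2 Examples

**Composite tests.** Corollary 5 applies to conditional independence testing, calibration testing, goodness of fit and exact variable selection. Both hypotheses may contain arbitrary nuisance parameters. The reports can be collected before the question is chosen.

**Adaptive estimators.** The estimator in Theorem 4 does not depend on $P$. If $M$ is purely private and adapts to unknown sparsity or smoothness, then $U$ inherits all of its risk bounds simultaneously. The losses covered include Euclidean error, integrated squared error and prediction risk with a given covariance.

**Non-private algorithms.** Every algorithm is $(\varepsilon,1)$-private. The proof of Corollary 5 with $\eta=\varepsilon/50$ therefore converts any non-private test on $n\ge1/\varepsilon$ samples into a local one on $O(Kn^2/\varepsilon^2)$ samples.

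**Agnostic learning.** Near-optimal predictors can be far apart, so this is not an estimation problem in our sense. A known and easier argument handles it [2, 11]: run the learner on every labeling of the features, then compare the resulting predictors using debiased losses.

## 3 Conclusion and Limitations

For testing with $K$ labels, the largest local sample size needed to match $n$ central samples is $\Theta(Kn^2/\varepsilon)$. The upper bound extends to every squared-error estimation problem.

The conversion takes exponential time in general. A general polynomial-time version would solve learning parity with noise, since parities are efficiently learnable in the central model [13]. Two statistical questions remain open. For real labels we show only that the optimal exponent of $n$ lies between $2$ and $3$. For arbitrary metrics we do not know whether $O(Kn^2/\varepsilon)$ samples give radius $O(r)$.

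## A Preliminaries

### A.1 Differential Privacy

If a statistic changes by at most $b$ between neighbors, adding $\mathrm{Lap}(b/\varepsilon)$ makes it $\varepsilon$-private [8]. Iterating Definition 1 and integrating over level sets gives the following standard bound.

**Lemma 10 (Group privacy).** *Let $M$ be $(\varepsilon,\delta)$-central label-DP, and let $D,D'$ be joined by at most $j$ neighbor steps. For every function $F$ with values in $[0,B]$,*
$$\mathbb EF(M(D'))\le e^{j\varepsilon}\,\mathbb EF(M(D))+B\delta\,\frac{e^{j\varepsilon}-1}{e^\varepsilon-1}.$$
*When $\delta=0$, this holds for every nonnegative $F$ without the last term.*

*Randomized response* keeps a bit with probability $e^\varepsilon/(1+e^\varepsilon)$ and flips it otherwise.

**Lemma 11 (Kairouz, Oh and Viswanath [12]).** *Suppose that each party holds one bit, and that the transcript of an interactive protocol is $\varepsilon$-DP in each bit. Then the transcript can be generated by randomized post-processing of independent randomized responses to the bits.*

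We apply this lemma after fixing the features and the shared randomness.

### A.2 Probability Theory

**Lemma 12 (Hoeffding decomposition [10]).** *Let $V_1,\dots,V_n$ be i.i.d., and let $\phi$ be a symmetric, square-integrable real function of them. Then*
$$\phi=\sum_{S\subseteq[n]}\phi_{|S|}(V_S),$$
*where $\phi_0=\mathbb E\phi$, and each $\phi_j$ with $j\ge1$ is symmetric and has mean zero in each argument separately. The terms of any such sum are orthogonal, so $\mathrm{Var}(\phi)=\sum_{j\ge1}\binom nj\mathbb E\phi_j^2$.*

We use Hoeffding's inequality and one case of Bernstein's inequality. If $S$ is a sum of independent variables in $[-1,1]$ whose second moments sum to at most $2\mu$, then
$$\Pr[|S-\mathbb ES|\ge\mu/20]\le2e^{-\mu/2000}.\tag{1}$$
We also use that the squared Hellinger distance $\int(\sqrt p-\sqrt q)^2$ is subadditive over product measures.

## B Auxiliary Results

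Let $Z$ be the report produced from a label $y$. Let $A$ be another randomized version of $y$, with values in a countable set $\mathcal A$. The analyst sees $Z$ and would like to have seen $A$.

**Definition 13 (Decoder).** A *decoder of cost $C\ge1$* is a family of real, possibly negative, weights $\lambda(z,a)$. For each $z$, finitely many of them are nonzero and they sum to $1$. Writing $\Lambda g(z)=\sum_a\lambda(z,a)g(a)$, we require
$$\mathbb E[\Lambda g(Z)\mid y]=\mathbb E[g(A)\mid y],\qquad\mathbb E[\Lambda g(Z)^2\mid y]\le C\,\mathbb E[g(A)^2\mid y]\tag{2}$$
for every $y$ and every $g:\mathcal A\to\mathbb R$ with $\mathbb E[g(A)^2\mid y]<\infty$.

Given $\phi:(\mathcal X\times\mathcal A)^n\to\mathbb H$, define
$$\tilde\phi(\mathbf x,\mathbf z)=\sum_{\mathbf a\in\mathcal A^n}\phi(\mathbf x,\mathbf a)\prod_{i=1}^n\lambda(z_i,a_i).$$
Let $U_\phi$ be the average of $\tilde\phi$ over all ordered $n$-tuples of distinct users among the $m$.

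**Lemma 14 (Transfer).** *Suppose that the decoder has cost $C$ and that $m\ge Cn$. For every $P$ under which $\phi(\mathbf X,\mathbf A)$ is square-integrable,*
$$\mathbb EU_\phi=\mathbb E\phi(\mathbf X,\mathbf A),\qquad\mathrm{Var}(U_\phi)\le\frac{Cn}m\,\mathrm{Var}(\phi(\mathbf X,\mathbf A)).$$

*Proof.* By expanding in an orthonormal basis, we may assume that $\phi$ is real. We may also assume that it is symmetric in its $n$ samples. Indeed, symmetrizing preserves $U_\phi$ and $\mathbb E\phi$, and does not increase $\mathrm{Var}(\phi)$.

Put $V=(X,A)$ and $W=(X,Z)$. Let $\Lambda$ act on a function of $(x,a)$ with $x$ held fixed. Integrating (2) over $P$ shows that $\Lambda:L^2(V)\to L^2(W)$ preserves means and has squared norm at most $C$. It fixes constants because the weights sum to $1$. Applying it to one argument at a time and using Fubini's theorem, $\Lambda^{\otimes j}$ has squared norm at most $C^j$.

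Decompose $\phi$ by Lemma 12 and set $\tilde\phi_j=\Lambda^{\otimes j}\phi_j$. Since $\Lambda$ fixes constants,
$$\tilde\phi=\Lambda^{\otimes n}\phi=\sum_{S\subseteq[n]}\tilde\phi_{|S|}(W_S).$$
Since $\Lambda$ preserves means, each $\tilde\phi_j$ with $j\ge1$ has mean zero in each argument. Averaging over tuples gives the orthogonal expansion
$$U_\phi=\mathbb E\phi+\sum_{j=1}^n\frac{\binom nj}{\binom mj}\sum_{S\subseteq[m],\,|S|=j}\tilde\phi_j(W_S).$$
This proves the claim about the mean. Using $\binom nj/\binom mj\le(n/m)^j$ and $Cn/m\le1$,
$$\mathrm{Var}(U_\phi)=\sum_{j=1}^n\frac{\binom nj^2}{\binom mj}\mathbb E\tilde\phi_j^2\le\sum_{j=1}^n\Big(\frac{Cn}m\Big)^j\binom nj\mathbb E\phi_j^2\le\frac{Cn}m\mathrm{Var}(\phi).\qquad\square$$

Splitting the squared error into squared bias and variance now gives
$$\mathbb E\|U_\phi-\theta\|^2\le\mathbb E\|\phi(\mathbf X,\mathbf A)-\theta\|^2\qquad\text{for every }\theta\in\mathbb H.\tag{3}$$
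If $\phi$ has values in $[0,1]$, apply (3) at $\theta=0$ and $\theta=1$. Markov's inequality yields
$$\Pr[U_\phi\ge\tfrac12]\le4\,\mathbb E\phi,\qquad\Pr[U_\phi<\tfrac12]\le4(1-\mathbb E\phi).\tag{4}$$

**Lemma 15 (Unary encoding).** *Unary encoding is $\varepsilon$-local. There are weights $\omega_a(z)$, $a\in\mathcal Y$, summing to $1$, with the following property. For every label $y$ and every $g:\mathcal Y\to\mathbb R$, the variable $\sum_a\omega_a(Z)g(a)$ has mean $g(y)$ and variance at most $4\varepsilon^{-2}\sum_ag(a)^2$.*

*Proof.* Changing the label changes two bits, each of which contributes a likelihood ratio of at most $e^{\varepsilon/2}$.

Let $q=1/(1+e^{\varepsilon/2})$ and $\hat e_a=(Z_a-q)/(1-2q)$. These variables are independent, with mean $\mathbf 1[a=y]$ and variance $1/(4\sinh^2(\varepsilon/4))\le4/\varepsilon^2$. Set
$$\omega_a=\frac1K+\hat e_a-\frac1K\sum_b\hat e_b .$$
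If $\bar g$ is the average of $g$, then $\sum_a\omega_ag(a)=\bar g+\sum_a\hat e_a(g(a)-\bar g)$. Both claims follow, since $\sum_a(g(a)-\bar g)^2\le\sum_ag(a)^2$. $\square$

## C Related Works

**The price of locality.** The closest work is [21], which poses the question and treats VC classification and linear regression. Zhao et al. [20] compare the two models for nonparametric problems. Chua et al. [5] determine the dependence on $K$ for local convex optimization. These results are sharper than a universal bound on their own tasks, but they do not bound the price of other tasks. The exponential separation of [13] is consistent with Corollary 5, because its private alphabet has exponential size.

**Debiasing and channel comparison.** Unbiased correction of a single noisy label is standard [15], as is Laplace deconvolution [18]. Bell et al. [3] study locally private U-statistics of degree two. Our kernel is an entire algorithm and has degree $n$. Lemma 14 is a constructive relative of the tensorization of the "less noisy" order on channels and of its $\chi^2$ characterization [14, 17]. The link between privacy and robustness goes back to [7]. Our contribution is to combine these ideas into a conversion for arbitrary problems and to show that its cost is optimal.

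**Lower bounds.** We use the divergence contraction of [6] in an averaged form similar to [1], and coset coding as in [16]. Hiding the relevant query from a non-interactive protocol follows the masked parity construction of [13]. Theorem 6 is a rare-label testing version of local selection [19]. The initial list in Theorem 7 comes from the enumeration of labelings in [2, 11].

## D Hardness in the Local Model

### D.1 Non-Interactive Protocols (Proof of Theorem 3)

**The problem.** Let $\mathcal Y=\{0,\dots,K-1\}$. Let $k$ be the largest power of two that is at most $K-1$, so $k\ge K/2$. Let $H\in\{\pm1\}^{k\times k}$ be the Sylvester–Hadamard matrix, whose columns are orthogonal. Set
$$d=100\lceil1/\varepsilon\rceil,\qquad\mu=2000d,\qquad\gamma=2\mu/n.$$
For $C_0$ large enough, $\gamma\le1/4$.

Identify $\mathbb F_2^d$ with $\{\pm1\}^d$. A Hamming ball of radius $d/10$ has fewer than $2^{d/2}$ points. The Gilbert–Varshamov bound therefore gives a linear code $\mathcal C^\perp$ of size at least $2^{d/2}$ whose nonzero words all have weight above $d/10$.

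Its dual $\mathcal C$ has at most $2^{d/2}$ words. By counting, some $v$ is at distance more than $d/10$ from $\mathcal C$. Let $\mathcal C'=v\mathcal C$ be its coset. Then $\langle f,g\rangle\le0.8d$ for all $f\in\mathcal C'$ and $g\in\mathcal C$.

For $s\in[k]$ and $f\in\mathcal C\cup\mathcal C'$, define $P_{s,f}$ as follows. With probability $1/2$, the sample is $(X,Y)=(\star,s)$. Otherwise $X$ is uniform on $[d]$ and
$$\Pr[Y=j\mid X=x]=\frac\gamma k(1+H_{sj}f_x)\qquad(j\in[k]).$$
The remaining conditional probability, which is at least $1/2$, goes to the label $0$. The question is whether $f\in\mathcal C$.

**The central algorithm.** Let $\bar H_t$ be the average of row $t$ of $H$, and let $\bar g$ be the average of the entries of $g$. For $t\in[k]$ and $g\in\mathcal C$, put
$$S(t,g)=\sum_{i:\,x_i\ne\star,\ y_i\in[k]}H_{ty_i}g_{x_i}-\mu\bar H_t\bar g,\qquad N(t)=|\{i:x_i=\star,\ y_i\ne t\}|.$$
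One label changes $u=\max_{t,g}\,(S(t,g)-2N(t))$ by at most $2$. The algorithm answers yes when $u+\mathrm{Lap}(2/\varepsilon)\ge0.9\mu$, and is therefore $\varepsilon$-private.

Fix $P_{s,f}$. Let $N_\star$ count the samples with feature $\star$, and let $N_+$ count the other samples with a nonzero label. Every term of the maximum with $t\ne s$ is at most $N_++\mu-2N_\star$. This quantity has mean at most $-5n/8$. By Hoeffding's inequality it is negative except with probability $e^{-n/12}$.

For $t=s$ we have $N(s)=0$ and $\mathbb ES(s,g)=\mu\langle f,g\rangle/d$. The second moments of the summands total $\mathbb EN_+\le2\mu$. By (1), all the $S(s,g)$ are within $\mu/20$ of their means except with probability $2\cdot2^{d/2}e^{-d}$.

On these events, $u>0.95\mu$ if $f\in\mathcal C$ and $u<0.85\mu$ if $f\in\mathcal C'$. The Laplace noise exceeds $\mu/20$ in absolute value with probability $e^{-\varepsilon\mu/40}$. The total error probability is below $1/100$.

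**The local lower bound.** Draw $s$ uniformly, and draw $f$ uniformly from $\mathcal C$ or from $\mathcal C'$. The law of the features does not depend on $(s,f)$. Fix the features and the shared randomness, which fixes all the randomizers. Then reveal $s$ to the analyst. Reports from users with feature $\star$ are now uninformative and may be discarded.

Consider a user with feature $x\in[d]$, and let $q_j$ be the density of their report on label $j$. According as $f_x=\pm1$, the report has density
$$p_s^\pm=q_0+\frac\gamma k\sum_{j=1}^k(1\pm H_{sj})(q_j-q_0)\ \ge\ q_0/2.$$
Privacy gives $|q_j-q_0|\le2\varepsilon q_0$. By orthogonality of the columns of $H$,
$$\mathbb E_s\int\Big(\sqrt{p_s^+}-\sqrt{p_s^-}\Big)^2\le\mathbb E_s\int\frac{(p_s^+-p_s^-)^2}{2q_0}=\frac{2\gamma^2}{k^2}\sum_{j=1}^k\int\frac{(q_j-q_0)^2}{q_0}\le\frac{8\gamma^2\varepsilon^2}k.\tag{5}$$

For fixed $s$, let $R_x^\pm$ be the joint density of the reports of all users with feature $x$. Define
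$$\bar R_x=\frac{R_x^++R_x^-}2,\qquad\psi_x=\frac{R_x^+-R_x^-}{R_x^++R_x^-},\qquad r_x=\int\psi_x^2\bar R_x\le\int\Big(\sqrt{R_x^+}-\sqrt{R_x^-}\Big)^2.$$
Subadditivity and (5) give $\mathbb E_s\sum_xr_x\le8m\gamma^2\varepsilon^2/k$.

Suppose that $m\le kd/(8000\gamma^2\varepsilon^2)$. By Markov's inequality, $\sum_xr_x\le d/100$ for at least nine tenths of the values of $s$. Fix such an $s$.

Under $\prod_x\bar R_x$, the variables $\psi_x$ are independent and centered. Given $f$, the reports have density $\prod_x(1+f_x\psi_x)$ relative to this measure. Averaging over $f\in\mathcal C$ leaves $\sum_{I\in\mathcal C^\perp}\prod_{x\in I}\psi_x$, where words are identified with their supports. Averaging over $\mathcal C'$ leaves the same terms with signs $\prod_{x\in I}v_x$.

By the Cauchy–Schwarz inequality and orthogonality, the total variation distance between the two mixtures satisfies
$$\mathrm{TV}^2\le\sum_{|I|>d/10}\ \prod_{x\in I}r_x\le2^{-d/10}\prod_x(1+2r_x)\le2^{-d/10}e^{d/50}<\frac1{100}.$$
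Averaged over all $s$, the distance is at most $1/5$. Solving the problem requires distance at least $1/3$. Hence
$$m>\frac{kd}{8000\gamma^2\varepsilon^2}=\Omega\Big(\frac{Kn^2}{d\varepsilon^2}\Big)=\Omega\Big(\frac{Kn^2}\varepsilon\Big).$$
For $K=2$, Lemma 11 reduces fully interactive protocols to non-interactive ones. $\square$

### D.2 Sequentially Interactive Protocols (Proof of Theorem 6)

**The problem.** Put $k=K-1$, $N=\lceil K^4e^{20/\varepsilon}\rceil$, $\mu=4000\ln N$ and $\gamma=\mu/n$. For $C_0$ large enough, $\gamma\le1/2$. The feature is a uniform matrix $x\in\{\pm1\}^{N\times k}$ with rows $x_h$.

Under $P_0$, each label $j\in[k]$ has conditional probability $\gamma/k$. Under $P_h$, for $h\in[N]$, it has conditional probability $\gamma(1+x_{hj})/k$. The remaining probability goes to the label $0$. The question is whether the distribution is $P_0$.

**The central algorithm.** Let $S_h=\sum_{i:\,Y_i\ne0}(X_i)_{h,Y_i}$. It has mean $0$ under $P_0$ and mean $\mu$ under $P_h$. One label changes $\max_hS_h$ by at most $2$. Compare $\max_hS_h+\mathrm{Lap}(2/\varepsilon)$ with $\mu/2$. By (1) and a union bound, this test errs with probability at most $2/N+e^{-\varepsilon\mu/40}<1/3$.

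**The local lower bound.** Fix the shared randomness. All expectations below are under $P_0$. Let $L_h(t)$ be the likelihood ratio of $P_h$ to $P_0$ for the first $t$ features and reports. Write $L_h(t)=L_h(t-1)(1+\xi_h)$.

Condition on the past and on the current feature $x$. Let $q_j$ be the density of the current report on label $j$, and let $p_0\ge q_0/2$ be its density under $P_0$. Then
$$\xi_h=\frac\gamma k\langle x_h,u\rangle,\qquad u_j=\frac{q_j-q_0}{p_0}.$$
The vector $u$ is conditionally centered. Since $|q_j-q_0|\le2\varepsilon q_0$, the conditional mean of $\|u\|^2$ is at most $8k\varepsilon^2$.

Let $w\in\mathbb R^N_{\ge0}$ depend only on the past. Averaging over the fresh feature gives
$$\mathbb E_x\Big\|\sum_hw_hx_h\Big\|^2=k\|w\|_2^2,\qquad\mathbb E_x\Big\|\sum_hw_hx_hx_h^\top\Big\|_{\rm op}\le\|w\|_1+k\|w\|_2.$$
For the second bound, the diagonal part is $\|w\|_1I$, and the off-diagonal part has expected squared Frobenius norm at most $k^2\|w\|_2^2$. Conditionally on the past, it follows that
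$$\mathbb E\Big(\sum_hw_h\xi_h\Big)^2\le8\gamma^2\varepsilon^2\|w\|_2^2,\qquad\mathbb E\sum_hw_h\xi_h^2\le\frac{8\gamma^2\varepsilon^2}k(\|w\|_1+k\|w\|_2).\tag{6}$$

Let $\tau_h$ be the first time that $L_h$ exceeds $\sqrt N$. Put $G_h=L_h(m\wedge\tau_h)$ and $\bar G=\frac1N\sum_hG_h$. At step $t$ use the weights $w_h=L_h(t-1)\mathbf 1[\tau_h\ge t]/N$. They satisfy $\mathbb E\|w\|_1\le1$ and $\mathbb E\|w\|_2^2\le N^{-1/2}\le k^{-2}$.

Sum (6) over the steps. For the first bound use orthogonality of martingale increments, and for the second use $(1+\xi)\ln(1+\xi)\le\xi+\xi^2$. We obtain
$$\mathbb E(\bar G-1)^2\le\frac{8m\gamma^2\varepsilon^2}{\sqrt N},\qquad\frac1N\sum_h\mathbb E[G_h\ln G_h]\le\frac{16m\gamma^2\varepsilon^2}k.$$

Suppose that $m\le k\ln N/(1000\gamma^2\varepsilon^2)$. Since $k\le N^{1/4}$ and $\ln N\ge20$, the first bound gives $\mathbb E|\bar G-1|\le0.04$. Since $g\ln g\ge-1$ for $g\ge0$, the second gives
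$$\frac1N\sum_hP_h(\tau_h\le m)=\frac1N\sum_h\mathbb E\big[G_h\mathbf 1[G_h>\sqrt N]\big]\le\frac{0.016\ln N+1}{\frac12\ln N}\le0.14.$$
Every event $E$ of the transcript therefore satisfies
$$\frac1N\sum_hP_h(E)\le0.14+\mathbb E[\bar G\mathbf 1_E]\le P_0(E)+0.18,$$
so the protocol cannot solve the problem. Hence $m=\Omega(Kn^2/(\varepsilon^2\ln N))$, and $\ln N=\Theta(1/\varepsilon+\ln K)$. $\square$

### D.3 Search Problems (Proof of Proposition 8)

Let $\tau=\tanh(\varepsilon/2)\le1/2$, $t=\lceil200/\tau^2\rceil$ and $N=100(m+2t)^2$. The feature is uniform on $[N]$, and the label is $f(X)$ for an unknown $f:[N]\to\{\pm1\}$. An answer consists of $t$ disjoint pairs $\{u_i,v_i\}\subseteq[N]$ and signs $\sigma_i$. It is valid if
$$\frac1t\sum_{i=1}^t\sigma_if(u_i)f(v_i)\ge\frac{3\tau}4.$$
In a sample of size $2t$ or $m$, all features are distinct with probability at least $0.99$.

The curator pairs up $2t$ samples and applies randomized response to the product of the labels in each pair. This is $\varepsilon$-private. The terms of the sum are independent signs with mean $\tau$. When the features are distinct, Hoeffding's inequality shows that the answer is valid except with probability $e^{-t\tau^2/32}<0.01$.

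For the local bound, draw $f$ uniformly. By Lemma 11, we may assume that the analyst sees randomized responses. Condition on distinct features and on the reports. The values $f(u)$ are then independent, with means of absolute value at most $\tau$. For any answer, the $t$ terms are independent with means at most $\tau^2\le\tau/2$. The answer is valid with probability at most $e^{-t\tau^2/32}$. The overall success probability is below $0.02$. $\square$

## E A Universal Conversion from the Central to the Local Model

### E.1 Testing and Squared Error (Proofs of Theorem 4 and Corollary 5)

> **Algorithm 1: Local Version of a Central Estimator**
>
> **Input:** An algorithm $M$ on $n$ samples, parameters $\varepsilon,\eta$, and $m$ users.
>
> 1. Each user sends the unary encoding $Z_i$ of their label.
> 2. Set $\gamma=\eta/(2\varepsilon n)$ and $\lambda(z,a)=(1-\gamma)\omega_a(z)+\gamma/K$.
> 3. Let $\phi(\mathbf x,\mathbf a)$ be the mean of $M(\mathbf x,\mathbf a)$ over its coins, or $0$ if this mean does not exist.
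> 4. **Output** the statistic $U=U_\phi$ of Appendix B.

*Proof of Theorem 4.* We treat privacy and accuracy in turn.

**Privacy Analysis.** Only step 1 reads the labels, and it is $\varepsilon$-local by Lemma 15.

**Utility Analysis.** Note that $\gamma\le1/2$. Define the *smoothed label* $A$ to be $y$ with probability $1-\gamma$, and a uniform label otherwise. It is used only in the analysis.

By Lemma 15, $\Lambda g(Z)$ has conditional mean $(1-\gamma)g(y)+\gamma\bar g=\mathbb E[g(A)\mid y]$. Every value of $A$ has probability at least $\gamma/K$, so
$$\mathbb E[\Lambda g(Z)^2\mid y]\le\big(\mathbb E[g(A)\mid y]\big)^2+\frac4{\varepsilon^2}\sum_ag(a)^2\le\Big(1+\frac{4K}{\gamma\varepsilon^2}\Big)\mathbb E[g(A)^2\mid y].$$
The factor equals $1+8Kn/(\eta\varepsilon)$. Thus $\lambda$ is a decoder of cost $m_0/n$.

Among $n$ samples, the number $J$ of redrawn labels is $\mathrm{Binomial}(n,\gamma)$ and is independent of the data. Since $e^\varepsilon-1\le2\varepsilon$,
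$$\mathbb Ee^{\varepsilon J}=(1+\gamma(e^\varepsilon-1))^n\le e^\eta.$$
Apply Lemma 10 conditionally and take expectations, using $e^\eta-1\le2\eta$. For every $F$ with values in $[0,B]$,
$$\mathbb EF(M(\mathbf X,\mathbf A))\le e^\eta\,\mathbb EF(M(\mathbf X,\mathbf Y))+\frac{2\eta\delta}\varepsilon B.\tag{7}$$
When $\delta=0$, the function $F$ may be unbounded.

Take $F=\|\cdot-\theta\|^2$. If the right side of (7) is infinite, there is nothing to prove. Otherwise, (3) and Jensen's inequality give
$$\mathbb E\|U-\theta\|^2\le\mathbb E\|\phi(\mathbf X,\mathbf A)-\theta\|^2\le\mathbb E\|M(\mathbf X,\mathbf A)-\theta\|^2,$$
and (7) finishes the proof. $\square$

*Proof of Corollary 5.* Take $\eta=1/50$. By (7), $M$ errs on smoothed labels with probability at most $e^\eta/3+2\eta<0.4$.

Represent the answers by the standard basis of $\ell_2(\Theta)$. Then $p=\mathbb E\phi$ is the output distribution of $M$ on smoothed labels. Its coordinate $\theta(P)$ is at least $0.6$, and every other coordinate is at most $0.4$. Lemma 14 gives $\mathbb E\|U-p\|^2\le m_0/m$. For $m\ge300m_0$, we have $\|U-p\|<0.1$ with probability at least $2/3$. On this event the largest coordinate of $U$ is $\theta(P)$. $\square$

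### E.2 Arbitrary Metrics (Proof of Theorem 7)

Fix $P$ and write $\theta=\theta(P)$. Take $\eta=1/50$. By (7), the output $\hat\theta$ of $M$ on $n$ smoothed samples is within $r$ of $\theta$ with probability at least $0.6$.

All users send unary encodings. The analyst processes them in disjoint batches, so the protocol is non-interactive. Lists are counted with multiplicity.

**A filter.** Fix a finite list $L$ of points of $\Theta$, a radius $s$, a fraction $b\in(0,1]$ and an integer $\ell$. Say that a run of $M$ *selects* the entries of $L$ within $s+r$ of its output, provided that there are at most $b|L|$ of them. Otherwise it selects nothing.

Consider $\ell$ independent runs on $\ell n$ smoothed samples. For $c\in L$, let $\phi_c$ be the probability, over the coins of $M$, that more than half of the runs select $c$. The filter computes all the $U_{\phi_c}$ from one fresh batch of $\lceil\ell m_0\rceil$ users. It keeps $c$ if $U_{\phi_c}\ge1/2$.

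Call $L$ *dense* if more than $b|L|$ of its entries lie within $s+2r$ of $\theta$. The filter has three properties.

* **(a)** It keeps at most $8b|L|$ entries in expectation.
* **(b)** If $L$ is not dense and $\rho(c,\theta)\le s$, it drops $c$ with probability at most $4e^{-\ell/50}$.
* **(c)** If $\rho(c,\theta)>s+2r$, it keeps $c$ with probability at most $4e^{-\ell/50}$.

For (a), at most $2b|L|$ entries can be selected by a majority of the runs. Hence $\sum_c\phi_c\le2b|L|$, and (4) applies.

For (b) and (c), consider a run with $\rho(\hat\theta,\theta)\le r$. The ball of radius $s+r$ about $\hat\theta$ contains the ball of radius $s$ about $\theta$. It is contained in the ball of radius $s+2r$ about $\theta$. Such a run therefore selects $c$ in case (b) and does not select it in case (c). Hoeffding's inequality and (4) give both bounds.

**Shrinking the list.** Let $\beta=1/(12k)$ and $a=\ln(9T/\beta^2)$. Suppose that $L_0$ has at most $e^h$ entries, one of which, $c^*$, is within $s$ of $\theta$. Set
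$$b=\beta e^{-h/T}/8,\qquad\ell=\lceil50\ln(4T/\beta)\rceil.$$
Apply the filter $T$ times in succession to obtain $L_1,\dots,L_T$. From each nonempty list among $L_0,\dots,L_{T-1}$, draw $\lceil b^{-1}\ln(1/\beta)\rceil$ independent uniform entries. Together these form a new list of size at most $e^{h/T+a}$.

Each of the following events has probability at most $\beta$:

1. The list $L_T$ is nonempty. Indeed, (a) gives $\mathbb E|L_T|\le(8b)^Te^h\le\beta$.
2. The entry $c^*$ is dropped from a list that is not dense. This follows from (b).
3. Some list among $L_0,\dots,L_{T-1}$ is dense, but no entry drawn from the first such list is within $s+2r$ of $\theta$.

If the first two events do not occur, one of $L_0,\dots,L_{T-1}$ must be dense. So with probability at least $1-3\beta$, the new list has an entry within $s+2r$ of $\theta$.

**The estimator.** Take three independent batches of $n$ features, and run $M$ on all $K^n$ labelings of each. The true labelings are among these. With probability at least $26/27$, the resulting list has an entry within $r$ of $\theta$. The logarithm of its size is $h_0=\ln(3K^n)\le T^k$.

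Apply the shrinking step $k-1$ times, with $s=r,3r,\dots$ in turn. Since $T\ge2$, the logarithm of the final size is at most $h_0/T^{k-1}+2a\le T+2a$. If no step fails, the final list has an entry within $(2k-1)r$ of $\theta$.

Filter once more, with $s=(2k-1)r$, $b=1$ and $\ell=\lceil50(T+2a+\ln(4/\beta))\rceil$. No list is dense when $b=1$. By (b), (c) and a union bound, with probability at least $1-\beta$ some entry survives and all survivors are within $(2k+1)r$ of $\theta$. Output any survivor.

The total failure probability is at most $1/27+3k\beta<1/3$. The number of users is $O(m_0\,kT\ln(kT))$. $\square$

## F Label-Private Regression: Upper and Lower Bound

### F.1 A Cubic Conversion (Proof of Theorem 9)

Set $\Delta=1/(\varepsilon n)$, $K=4n$ and $L=K\Delta=4/\varepsilon$. For a label $y$, let $u=\lfloor y/\Delta\rfloor$ be its grid index. The user sends $Z=(Z_1,Z_2)$, where $Z_1=y+\mathrm{Lap}(2/\varepsilon)$ and $Z_2$ is an independent unary encoding of $u\bmod K$ with budget $\varepsilon/2$. By composition, this is $\varepsilon$-local.

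**Inverting the two reports.** Fix a $C^2$ function $\chi$ that equals $1$ on $[-\frac14,\frac14]$, vanishes outside $(-\frac34,\frac34)$, and satisfies $\sum_{j\in\mathbb Z}\chi(t-j)=1$. Put $w=\chi-\chi''/4$. Then $\sum_jw(t-j)=1$, and two integrations by parts give
$$\mathbb E\,w(t+\mathrm{Lap}(1/2))=\chi(t).$$
For $a\in\mathbb Z$, define
$$\lambda_0(z,a)=w\Big(\frac{z_1-a\Delta}L\Big)\,\omega_{a\bmod K}(z_2),$$
with $\omega$ from Lemma 15 at budget $\varepsilon/2$. Summing first within each residue class shows that $\sum_a\lambda_0(z,a)=1$. The weights vanish outside
$$J(z_1)=\{a\in\mathbb Z:-L\le a\Delta-z_1<L\},$$
which has $2K$ elements, two in each residue class.

By independence of the two reports,
$$\mathbb E[\lambda_0(Z,a)\mid y]=\chi\Big(\frac{y-a\Delta}L\Big)\mathbf 1[a\equiv u\bmod K]=\mathbf 1[a=u].\tag{8}$$
The last equality holds because $(y-u\Delta)/L\in[0,\frac14]$.

Write $\Lambda_0g(z)=\sum_a\lambda_0(z,a)g(a)$. Given $Z_1$, this equals $\sum_b\omega_b(Z_2)G(b)$, where
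$$G(b)=\sum_{a\equiv b\bmod K}w\Big(\frac{Z_1-a\Delta}L\Big)g(a)$$
has at most two nonzero terms. Lemma 15 gives
$$\mathbb E[\Lambda_0g(Z)^2\mid y,Z_1]\le\frac{17}{\varepsilon^2}\sum_bG(b)^2\le\frac{34\|w\|_\infty^2}{\varepsilon^2}\sum_{a\in J(Z_1)}g(a)^2.\tag{9}$$

**The decoder.** Let $\gamma=\eta/n$. Define $A$ to be $u$ with probability $1-\gamma$. Otherwise let $A$ be uniform on $J(y+\mathrm{Lap}(2/\varepsilon))$. Set
$$\lambda(z,a)=(1-\gamma)\lambda_0(z,a)+\gamma\,\frac{\mathbf 1[a\in J(z_1)]}{2K}.$$
The definition of $A$ gives
$$\mathbb E\Big[\sum_{a\in J(Z_1)}g(a)^2\ \Big|\ y\Big]\le\frac{2K}\gamma\,\mathbb E[g(A)^2\mid y].\tag{10}$$
The weights are bounded, so (10) justifies exchanging the sum over $a$ with the expectation. Equation (8) then gives the mean condition in (2). Convexity of the square, (9) and (10) give the second-moment condition with
$$C=O\Big(\frac K{\gamma\varepsilon^2}\Big)=O\Big(\frac{n^2}{\eta\varepsilon^2}\Big).$$

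**The risk.** Let $\phi(\mathbf x,\mathbf a)$ be the mean of $M(\mathbf x,\Delta\mathbf a)$ over its coins. Take $U=U_\phi$ with $m=\lceil Cn\rceil$. By (3) and Jensen's inequality, $R_P(U)$ is at most the risk of $M(\mathbf X,\Delta\mathbf A)$.

With probability at least $1-\eta$, independently of the data, none of the $n$ indices is redrawn. In that case $\|\Delta\mathbf A-\mathbf Y\|_1\le n\Delta=1/\varepsilon$. The two datasets are then joined by $j=\lceil1/\varepsilon\rceil$ neighbor steps, and $e^{j\varepsilon}\le e^2$. The loss is at most $1$, so Lemma 10 gives
$$R_P(U)\le e^2R_P(M)+7\delta/\varepsilon+\eta.$$

For a test with error probability at most $1/100$ and $\delta\le\varepsilon/100$, take $\eta=1/10$. The same calculation bounds its error probability on $(\mathbf X,\Delta\mathbf A)$ by $0.4$. The proof of Corollary 5 then applies with $m=\lceil300Cn\rceil$. $\square$

### F.2 A Quadratic Lower Bound

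Regard the problem of Appendix D.1 with $K=2$ as a problem with real labels. There $k=1$ and $N(1)=0$ almost surely. The central statistic may therefore be replaced by
$$\max_{g\in\mathcal C}\Big(\sum_{i:\,x_i\ne\star}y_ig_{x_i}-\mu\bar g\Big).$$
This is defined for all real labels and changes by at most $1$ when $\|\mathbf y-\mathbf y'\|_1\le1$. The central test thus remains private, with error probability below $1/100$.

A local randomizer for real labels restricts to an $\varepsilon$-local randomizer on $\{0,1\}$. Hence $\Omega(n^2/\varepsilon)$ local samples are necessary, and the exponent $3$ in Theorem 9 cannot be lowered below $2$.
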